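# Staying Fresh When Sources Interact: Tight Approximability of Crawl Scheduling under Submodular Staleness Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine or virtual assistant builds each answer from many remote sources, yet guarantees for freshness crawl scheduling treat each source's staleness separately. We determine how well the problem can be approximated for arbitrary monotone submodular penalties given by a value oracle, when $n$ sources change as independent Poisson processes with known rates and crawls occur at a constant pace. The benchmark is the best adaptive policy that reacts to change events but not to content values. Without change notifications, the polynomial-time approximation threshold is exactly $4/3$. With notifications, every efficient planner loses a factor $\Omega(n^{1/3})$, while for small fixed $\epsilon$ the best ratio at $1+\epsilon$ times the bandwidth is $\Theta(1/\epsilon)$. In discrete time with notifications, ratio $O(1/\epsilon^2)$ at average bandwidth $1+\epsilon$ is attainable on every fixed change sequence, even against a clairvoyant crawler.

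## 1. Introduction

A *tracker* keeps copies of remote sources and must decide when to *crawl* each of them again. Kolobov et al. (2019) made the choice of staleness penalty central to this problem. They proposed charging the harmonic number of each source's missed changes, and optimized this charge within natural policy classes, both with and without change notifications.

Their penalty is a sum over sources, but the harm of staleness is usually not. An answer assembled from ten pages may be wrong once any of them is outdated, and it cannot become wrong a second time. Refreshing one page is then useful only if the other nine are fresh too. Kolobov et al. discuss one objective that couples sources, that of Pandey & Olston (2005), and observe that it is optimized only heuristically.

This paper treats all monotone submodular penalties. They include the binary and harmonic penalties. When each change redraws a source's content independently, they also include the probability that *an arbitrary service* gives an outdated answer (Proposition 1). We impose the bandwidth limit at every instant, and compete with all adaptive policies that do not use content values.

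The first three contributions below assume independent Poisson changes with known rates and oracle access to the penalty.

- Without notifications, we give a polynomial-time $(4/3+\epsilon)$-approximation for each fixed $\epsilon>0$. Ratio $4/3-\epsilon$ requires exponentially many oracle calls. If the algorithm has $R\ge1$ times the benchmark's bandwidth, the threshold is exactly $4R/(4R-1)$.
- With notifications, planning becomes much harder. Even $\exp(n^{1/3})$ oracle calls leave a ratio of $\Omega(n^{1/3})$.
- Spare bandwidth removes this obstacle. For any mix of sources with and without notifications, bandwidth $1+\epsilon$ gives ratio $O(1/\epsilon)$. This order is optimal for small fixed $\epsilon$.
- In discrete time, if all sources send notifications, no change model is needed. A randomized rule with average bandwidth $1+\epsilon$ is $O(1/\epsilon^2)$-competitive on every change sequence fixed in advance.

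## 2. Problem formalization

**Changes.** The tracker monitors a set $W$ of $n$ sources, all initially fresh. Source $w$ changes according to an independent Poisson process of known rate $\Delta_w\in[1/D,D]$. Let $N_w(t)$ count its changes since its last crawl, and let its *age* $a_w(t)$ be the time since that crawl, or since time $0$.

**Observability.** As in Kolobov et al. (2019), $W=W^o\cup W^-$. Sources in $W^o$ announce each change immediately. Changes in $W^-$ are discovered only by crawling. A policy may use its own coins, all past notifications, and the number of changes found by each past crawl. It does not use content values.

**Bandwidth.** A policy of bandwidth $R$ may crawl one source at each time $j/R$, $j=1,2,\dots$, and at no other time.

**Penalty.** A *submodular penalty* is a nondecreasing $f:\mathbb Z_{\ge0}^W\to\mathbb R_{\ge0}$ with $f(0)=0$ and
$$f(z+e_w)-f(z)\ \ge\ f(z'+e_w)-f(z')\qquad\text{whenever }z\le z'.$$
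Here $e_w$ is a unit vector. The cost of a policy is
$$J^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T f(N(t))\,dt.$$
We write $\mathrm{OPT}$ for the infimum of $J^\pi$ over all policies of bandwidth $1$.

**Computation.** Algorithms access $f$ by evaluating it. *Efficient* means polynomial in $n$ and $D$, with unit-cost arithmetic, sampling and oracle calls. Our lower bounds restrict only the total number of oracle calls. The policies built in Section 4 make no calls once planning ends.

## 3. Submodular penalties and their harmonic lift

Every penalty $\sum_w\mu_wg(z_w)$ with $\mu_w\ge0$ and $g$ nondecreasing, concave and zero at zero is submodular. So is the end-to-end error of any service in the following model.

**Proposition 1.** *Let the contents $X_w$ be independent, and let each change of $w$ redraw $X_w$ independently from its law. Let $Y(X)\in\mathbb R^d$ be any square-integrable output. There is a submodular penalty $f$ such that, under every policy,*
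$$\mathbb E\,\|Y(\text{cached contents at }t)-Y(\text{true contents at }t)\|^2=\mathbb E f(N(t)).$$

*Proof.* The Supplement derives this from the Hoeffding decomposition. ∎

If $Y$ is the indicator vector of the answer, the left side is twice the probability that the served answer differs from the current one. If $Y$ lists the pairwise comparisons in a ranking, it is the expected Kendall distance from the current ranking.

Let $Z_a$ have independent Poisson coordinates with means $\Delta_wa_w$. Then $G(a)=\mathbb Ef(Z_a)$ is the expected penalty at ages $a$. Define the *harmonic lift* $\Psi$ and the *shares* $\varphi_w$ by
$$\Psi(x)=\int_0^1G(ux)\,\frac{du}{u},\qquad \varphi_w(x)=x_w\partial_w\Psi(x)=x_w\int_0^1\partial_wG(ux)\,du.$$

The name comes from the identity $H(k)=\int_0^1(1-(1-u)^k)\,du/u$ for harmonic numbers. For the binary penalty $\sum_w\mu_w\mathbb 1\{z_w>0\}$ it gives $\Psi(x)=\sum_w\mu_w\mathbb EH((Z_x)_w)$. Thus the penalty of Kolobov et al. is the lift of binary staleness.

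**Proposition 2.** *For every submodular penalty:*

1. *$\sum_w\varphi_w(x)=G(x)$.*
2. *For all $a,x\ge0$, with $\wedge$ denoting the coordinatewise minimum,*
$$G(x)-G(a\wedge x)\le\sum_{w:\,x_w>0}\varphi_w(x)\,(1-a_w/x_w)^+.\tag{1}$$
3. *With $x_w=1/(2R\rho_w)$, the function $\Psi(x)$ is convex in the rates $\rho>0$.*

*Proof.* Details are in the Supplement. Inequality (1) compares the marginal costs along the paths $ux$ and $a\wedge ux$. ∎

## 4. Optimization under known change rates

### 4.1. Sources without notifications

Ignore for a moment that two crawls may compete for one time slot. Minimize the lift subject to $\sum_w\rho_w=1$. At the minimum, $\varphi_w/\rho_w=G(x)$ for every $w$.

Crawling each source periodically at rate $R\rho_w$, with independent random phases, gives mean ages $x$ and costs at most $G(x)$. Now take any schedule with frequencies $\nu_w$ summing to at most $1$. Averaging (1) over time shows that it saves at most
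$$\sum_w\varphi_w\nu_wx_w/2\le G(x)/(4R).$$
Algorithm 1 preserves this comparison when crawls must occupy distinct slots.

> **Algorithm 1: LiftCrawl** (constants are specified in the Supplement)
> 1. Guess two constant-size sets of sources, $B$ and $M$, and a bandwidth allotment for the remaining set $S$.
> 2. Approximately minimize the lift over the rates of $M\cup S$.
> 3. Let these sources issue periodic requests, with independent random phases, to one queue for $M$ and one for $S$.
> 4. Choose the best constant-length cycle that assigns time slots to the sources of $B$ and to the two queues.

**Proposition 3.** *Let $W=W^-$, and fix $R\ge1$ and $\epsilon>0$. For every submodular penalty, LiftCrawl efficiently outputs a policy of bandwidth $R$ with expected cost at most*
$$\Big(\frac{4R}{4R-1}+\epsilon\Big)\mathrm{OPT}.$$

*Proof.* The Supplement builds a suitable cycle from pieces of a near-optimal schedule. The degree of the running-time polynomial depends on $\epsilon$. ∎

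**Proposition 4.** *Fix $R\ge1$ and $\epsilon>0$. There is $\kappa>0$ such that, for large $n$, every tracker of bandwidth $R$ making at most $e^{\kappa n}$ oracle calls has cost at least*
$$\Big(\frac{4R}{4R-1}-\epsilon\Big)\mathrm{OPT}$$
*on some instance with $W=W^-$, equal change rates $\Theta(1/n)$, and a nonzero submodular penalty.*

*Proof.* The instance, given in the Supplement, hides a set of sources that can be abandoned together at limited cost. ∎

### 4.2. Sources with notifications

Notifications can only lower $\mathrm{OPT}$. They can also make it far harder to approach, because a tracker that knows which sources to abandon can keep the others almost perfectly fresh.

**Proposition 5.** *Let $0\le\epsilon\le1/16$ and let $n$ be large. Every tracker of bandwidth $1+\epsilon$ making at most $\exp(n^{1/3})$ oracle calls has cost at least*
$$\frac{\mathrm{OPT}}{32\max\{\epsilon,\ n^{-1/3}\}}$$
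*on some instance with $W=W^o$, equal change rates $\Theta(1/n)$, and a nonzero submodular penalty.*

*Proof.* The Supplement combines the hidden set with a total change rate slightly above the bandwidth. ∎

### 4.3. Mixed observability with spare bandwidth

With slightly more bandwidth, the policy class of Kolobov et al. (2019) suffices, provided that its requests pass through a queue and its parameters are chosen jointly.

> **Algorithm 2: QueueCrawl**
> 1. Compute integers $k_w\ge0$ by rounding the convex relaxation (4) in the Supplement.
> 2. For $w\in W^-$, issue requests at Poisson rate $1/(k_w+1)$.
> 3. For $w\in W^o$, turn each notification into a request with probability $1/(k_w+1)$.
> 4. Serve requests in order of arrival.

**Proposition 6.** *Let $0<\epsilon\le1$. For every submodular penalty and every partition $W=W^o\cup W^-$, QueueCrawl outputs a policy of bandwidth $1+\epsilon$ with expected cost at most $(44/\epsilon)\,\mathrm{OPT}$. Its running time is polynomial in $n$, $D$ and $1/\epsilon$.*

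*Proof.* Queueing correlates the sources. The Supplement handles this by bounding the penalty through first moments alone. ∎

Propositions 5 and 6 together give the order $\Theta(1/\epsilon)$.

## 5. Scheduling without a change model

Suppose that all sources send notifications, and drop the Poisson assumption. Time proceeds in rounds. In each round a finite batch of changes arrives, the tracker pays $f(N)$, and then it crawls. The batches are arbitrary but fixed in advance.

For a set $A$ of changes, write $f(A)$ for the penalty of its count vector.

> **Algorithm 3: PrefixCrawl**
> In each round, perform the following once, and a second time with probability $\epsilon$.
> 1. List the uncrawled changes $A$ in order of arrival. If $f(A)=0$, do nothing.
> 2. Draw $U$ uniformly from $(0,1)$.
> 3. Find the shortest prefix with penalty at least $U^{\epsilon/2}f(A)$, and crawl the source of its last change.

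Binary search implements a crawl with logarithmically many oracle calls.

**Proposition 7.** *Let $0<\epsilon\le1$. In this model, for every submodular penalty, change sequence and horizon, PrefixCrawl's expected total cost is at most $12/\epsilon^2$ times that of any schedule making one crawl per round, even one that knows all future changes.*

*Proof.* The Supplement uses a potential built from the penalties of prefixes. ∎

## 6. Related work

**Crawl scheduling.** Separable freshness objectives are studied by Cho & Garcia-Molina (2003), Azar et al. (2018) and Kolobov et al. (2019). Upadhyay et al. (2020) and Kolobov et al. (2020) add regret guarantees. Busa-Fekete et al. (2025) treat noisy notifications and emphasize a constant crawl pace. Pandey & Olston (2005) motivate coupled objectives, though we do not claim that their particular measure is submodular. Cohen et al. (2013) and Mahmoody et al. (2015) study a different coupling, in which any one probe from a set suffices. We know of no earlier approximation guarantee for general submodular staleness.

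**Periodic and broadcast scheduling.** Enumerating a pattern for the frequent sources follows the approximation schemes of Kenyon et al. (2000) and Immorlica & Kleinberg (2018), whose objectives are separable. With a linear penalty, Section 5 is broadcast scheduling, for which Im & Moseley (2010) and Bansal et al. (2010) obtained constant ratios at speed $1+\epsilon$. Our potential adapts the rank potentials of Edmonds & Pruhs (2009) and Bansal et al.

**Submodular optimization.** The hidden-set method and the form of our hard penalties come from Svitkina & Fleischer (2011). Proposition 6 uses standard threshold rounding of the Lovász (1983) extension. Its first-moment bound is an elementary form of the correlation gap (Agrawal et al., 2010).

**Potentials and cost sharing.** The $\varphi_w$ are Aumann–Shapley (1974) shares, and $\Psi$ is a Poisson version of the Hart–Mas-Colell (1989) potential. Filmus & Ward (2014) optimize a related auxiliary objective in submodular maximization. The constant $4/3$ also appears for proportional allocation (Johari & Tsitsiklis, 2004). Proposition 1 applies a standard identity from variance decomposition (Efron & Stein, 1981).

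## 7. Conclusion

For submodular penalties under known Poisson rates, we have found the exact oracle approximation threshold without notifications, and the optimal order of dependence on spare bandwidth with them. The harmonic penalty turns out to be one case of a transform that attains the first threshold. The results are theoretical, and LiftCrawl's enumeration is not meant for deployment. Policies that exploit content values, and hardness for explicitly represented penalties, remain open.

## References

- Agrawal, Ding, Saberi, Ye. Correlation robust stochastic optimization. SODA, 2010.
- Aumann, Shapley. *Values of Non-Atomic Games*. 1974.
- Azar, Horvitz, Lubetzky, Peres, Shahaf. Tractable near-optimal policies for crawling. PNAS, 2018.
- Bansal, Krishnaswamy, Nagarajan. Better scalable algorithms for broadcast scheduling. ICALP, 2010.
- Busa-Fekete et al. A scalable crawling algorithm utilizing noisy change-indicating signals. WWW, 2025.
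- Cho, Garcia-Molina. Effective page refresh policies for web crawlers. ACM TODS, 2003.
- Cohen et al. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792, 2013.
- Edmonds, Pruhs. Scalably scheduling processes with arbitrary speedup curves. SODA, 2009.
- Efron, Stein. The jackknife estimate of variance. Ann. Statist., 1981.
- Filmus, Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
- Hart, Mas-Colell. Potential, value, and consistency. Econometrica, 1989.
- Im, Moseley. An online scalable algorithm for average flow time in broadcast scheduling. SODA, 2010.
- Immorlica, Kleinberg. Recharging bandits. FOCS, 2018.
- Johari, Tsitsiklis. Efficiency loss in a network resource allocation game. Math. Oper. Res., 2004.
- Kenyon, Schabanel, Young. Polynomial-time approximation scheme for data broadcast. STOC, 2000.
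- Kingman. Some inequalities for the queue GI/G/1. Biometrika, 1962.
- Kolobov, Bubeck, Zimmert. Online learning for active cache synchronization. ICML, 2020.
- Kolobov, Peres, Lu, Horvitz. Staying up to date with online content changes using reinforcement learning for scheduling. ICML RL4RealLife Workshop, 2019.
- Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- Mahmoody, Kornaropoulos, Upfal. Optimizing static and adaptive probing schedules for rapid event detection. arXiv:1509.02487, 2015.
- Nemirovski, Juditsky, Lan, Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.
- Pandey, Olston. User-centric web crawling. WWW, 2005.
- Svitkina, Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.
- Upadhyay, Busa-Fekete, Kotłowski, Pál, Szörényi. Learning to crawl. AAAI, 2020.

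# SUPPLEMENT

## 8. Proofs

Let $\Lambda=\sum_w\Delta_wf(e_w)$. We assume $\Lambda>0$, since otherwise $f\equiv0$. Write $\mathbf 1$ for the all-ones vector.

We use **Kingman's bound** (1962). If $Y_{j+1}=(Y_j+\zeta_j)^+$, where the $\zeta_j$ are i.i.d. with mean $-d<0$ and variance $v$, then $\limsup_j\mathbb EY_j\le v/(2d)$ for every fixed $Y_0$. If $Y_0=0$, the bound holds for every $j$.

**Lemma 1.**

*(a) The derivative $\partial_wG$ lies in $[0,\Delta_wf(e_w)]$ and is nonincreasing in every coordinate. Hence $G(a+b)-G(a)$ is nonincreasing in $a$ for $b\ge0$, the function $G$ is subadditive, $G(ca)\le cG(a)$ for $c\ge1$, and $\sum_wa_w\partial_wG(a)\le G(a)$.*

*(b) If $A\ge0$ has independent integrable coordinates, then $\mathbb EG(A)\le G(\mathbb EA)$.*

*(c) Under any observability, $\mathrm{OPT}\ge G(\mathbf 1)/2\ge\Lambda/(2n(1+D))$.*

*(d) For all $z$ and $x$, we have $f(z)\le G(x)+\sum_wz_w\,\partial_wG(x)/\Delta_w$.*

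*Proof.* Since $f$ grows at most linearly, $G$ is smooth, and
$$\partial_wG(a)=\Delta_w\,\mathbb E[f(Z_a+e_w)-f(Z_a)].\tag{2}$$
Submodularity and the monotone coupling of Poisson variables give the first claim of (a). The others follow by integration. Part (b) is Jensen's inequality, applied one coordinate at a time.

At time $j+u$, with $0<u<1$, a policy of bandwidth $1$ has missed all changes since time $j$. It therefore pays at least $G(u\mathbf 1)\ge uG(\mathbf 1)$ in expectation. Also $G(\mathbf 1)\ge(1-e^{-\Delta_w})f(e_w)\ge\Delta_wf(e_w)/(1+D)$ for every $w$. This proves (c).

For (d), take expectations in
$$f(z)\le f(z+Z_x)\le f(Z_x)+\sum_wz_w\big(f(Z_x+e_w)-f(Z_x)\big).\qquad∎$$

Given the tracker's history, the counts $N_w(t)$ for $w\in W^-$ are independent Poisson variables with means $\Delta_wa_w(t)$. So when $W=W^-$, the expected penalty at time $t$ is $\mathbb EG(a(t))$.

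### Proof of Proposition 1

Condition on all change and crawl times, and let $A$ be the support of $N(t)$. The cached and true contents are distributed as $X$ and $X^A$, where $X^A$ redraws the coordinates in $A$.

Write the Hoeffding decomposition $Y=\sum_{I\subseteq W}Y_I$. Here $Y_I$ depends only on the coordinates in $I$ and integrates to zero in each of them. Then $\mathbb E\langle Y_I(X),Y_{I'}(X^A)\rangle$ equals $\mathbb E\|Y_I\|^2$ if $I=I'$ and $I\cap A=\emptyset$, and is zero otherwise. Thus
$$\mathbb E\|Y(X)-Y(X^A)\|^2=2\sum_I\mathbb E\|Y_I\|^2\,\mathbb 1\{I\cap A\ne\emptyset\}.$$
Each indicator is a submodular penalty of $N(t)$. ∎

### Proof of Proposition 2

Part 1 follows by integrating $\frac d{du}G(ux)$ over $[0,1]$.

For part 2, sum over $w$ with $x_w>0$ and let $m_w=\min\{1,a_w/x_w\}$. Along the path $a\wedge ux$, coordinate $w$ moves until $u=m_w$. Therefore
$$G(a\wedge x)=\sum_w\int_0^{m_w}x_w\partial_wG(a\wedge ux)\,du\ \ge\ \sum_w\int_0^{m_w}x_w\partial_wG(ux)\,du\ \ge\ \sum_wm_w\varphi_w(x).$$
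Both inequalities hold because $\partial_wG$ is nonincreasing. Subtracting from part 1 gives (1).

For part 3, regard $\Psi$ as a function of $y=\ln x$. Its off-diagonal second derivatives are nonpositive. By part 1, row $w$ of its Hessian sums to $\partial G/\partial y_w\ge0$. The Hessian is therefore diagonally dominant with nonnegative diagonal, and so is positive semidefinite. Thus $\Psi$ is convex and nondecreasing in $y$, and $y_w=-\ln(2R\rho_w)$ is convex in $\rho_w$. ∎

### Proof of Proposition 3

Fix a small $\eta>0$ with $1/\eta$ an integer. The first lemma frees some time slots. The second controls collisions between infrequent sources.

**Lemma 2.** *There is an integer $m$, depending only on $\eta$, with the following property. For every instance with $W=W^-$ and every large integer $T$, some deterministic schedule of bandwidth $1$ is idle at all multiples of $m$ and satisfies*
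$$\frac1T\int_0^TG(a(t))\,dt\le(1+\eta)\mathrm{OPT}.$$

*Proof.* Put $q=m-1$. For large $T$, some realization of a near-optimal policy has average $G(a(t))$ at most $(1+\eta/2)\mathrm{OPT}$ on $[0,T+m]$. Let $A_j$ be its age vector just after time $j$. The cost of the interval $I_j=[j,j+1)$ is
$$c_j=\int_0^1G(A_j+u\mathbf 1)\,du\ge G(A_j+\mathbf 1)/2.$$

Choose $o$ uniformly from $\{1,\dots,q\}$. Insert an idle unit interval before every $I_j$ with $j\ge1$ and $j\equiv o\pmod q$. The crawl at the start of $I_j$ moves with $I_j$.

Let $i=(j-o)\bmod q$. If $d\ge1$ intervals were inserted between the last crawl of $w$ and $I_j$, then $A_{j,w}\ge i+1+(d-1)q\ge d(i+1)$. So the ages on $I_j$, and hence its cost, grow by a factor of at most $1+1/(i+1)$. An interval inserted just after $I_j$ has ages at most $2(A_j+\mathbf 1)$, so it costs at most $4c_j$.

Averaging over $o$, the total cost grows by a factor of at most $1+(H(q)+4)/q$. Fix an offset that achieves this. Restart, with all sources fresh, at the first inserted interval, which only lowers ages. Truncate at length $T$. Taking $q$ large proves the lemma. ∎

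**Lemma 3.** *Fix $\gamma\in(0,1)$ and an integer $P$. The following holds for every sufficiently small $\delta>0$, with a threshold depending only on $\eta,\gamma,P$.*

*Let sources issue periodic requests at rates $\rho_w$, with independent uniform phases. Serve them in order of arrival at a $P$-periodic set of integer times of density at least $\sum_w\rho_w+\gamma$. Let $V(t)$ be $\delta$ times the duration for which the queue has been continuously nonempty at time $t$. Then, for all $t$,*
$$\mathbb E\big[(1+V(t))\,\mathbb 1\{V(t)\ge\eta\}\big]\le\eta.$$

*Proof.* Let $r=\sum_w\rho_w$, so $r+\gamma\le1$. If the duration lies in $(j-1,j]$, the requests in $[t-j,t]$ outnumber the service times in $(t-j+1,t]$. There are at least $(r+\gamma)j-P-1$ such service times.

The number of requests is a constant plus a sum of independent Bernoulli variables, with total mean at most $rj$. For $j\ge2(P+1)/\gamma$, Bernstein's inequality bounds the probability by $\exp(-\gamma^2j/10)$. This tail bound is uniform in $t$ and in the rates, so the displayed expectation tends to zero uniformly as $\delta\to0$. ∎

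**Constants.** Take $m$ from Lemma 2 and put $\gamma=1/(15m)$. Choose $\delta_0$ valid in Lemma 3 for $P=3m$. For $0\le i<1/\gamma$, set
$$K_i=3m/\delta_i,\qquad \ell_i=2K_i^2/\eta,\qquad L_i=\ell_i/\gamma,$$
and choose $\delta_{i+1}<\delta_i$ valid for $P=L_i$. Take every $1/\delta_i$ to be an integer. All these constants depend only on $\eta$.

**Candidates.** A *guess* consists of an index $i<1/\gamma$, a multiple $r\in(0,1]$ of $\gamma$, and a partition $W=B\cup M\cup S$ with $|B|\le1/\delta_i$ and $|M|\le1/\delta_{i+1}$.

Put $\rho_{\min}=\gamma\delta_{i+1}/n$. Let $\mathcal P$ be the nonempty polytope of rate vectors on $M\cup S$ with all coordinates at least $\rho_{\min}$ and
$$\rho_w\le\delta_0\ \ (w\in M),\qquad \rho_w\le\delta_{i+1}\ \ (w\in S),\qquad \sum_{M}\rho_w\le2\gamma,\qquad\sum_{S}\rho_w\le r.$$
For $\rho\in\mathcal P$, let $x_w=1/(2R\rho_w)$ on $M\cup S$ and $x_w=0$ on $B$. Call $\rho$ *balanced* if
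$$\sum_{w\in M\cup S}\varphi_w(x)\,\frac{\nu_w}{\rho_w}\le G(x)+\eta\,\mathrm{OPT}\qquad\text{for all }\nu\in\mathcal P.\tag{3}$$

A *cycle* is an $L_i$-periodic labeling of the integers by sources of $B$ and by the symbols $\mathsf M$, $\mathsf S$ and idle. We require that every source of $B$ occurs, that $\mathsf M$ occurs exactly at times congruent to $m$ modulo $3m$, and that $\mathsf S$ has density at least $r+\gamma$.

Let $b(t)$ be the resulting periodic age vector on $B$, extended by zero. The cycle's *score* is
$$c=\frac1{L_i}\int_0^{L_i}G(b(t)+x)\,dt.$$

The associated policy lets each $w\in M\cup S$ issue periodic requests at rate $\rho_w$, with independent uniform phases. It crawls sources of $B$ at their labels and serves the two queues at the labels $\mathsf M$ and $\mathsf S$. The entire construction is then run $R$ times faster.

**Step 1: each candidate costs at most $(1+6\eta)c$.** Consider a large time $t$ before speeding up. Lemma 3 applies to the two queues, with $\delta=\delta_0$ and $\delta=\delta_{i+1}$ respectively. Let $V$ be the larger of their two variables. Then $\mathbb E[(1+V)\mathbb 1\{V\ge\eta\}]\le2\eta$.

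A queued source has period $\tau_w=1/\rho_w\ge1/\delta$, where $\delta$ belongs to its queue. Every request issued before the current busy period has been served, so $a_w(t)\le(1+V)\tau_w$.

If $V<\eta$, every request issued by time $t-\eta/\delta$ has been served. In that case $a_w(t)\le U_w+\eta\tau_w$, where $U_w$ is the time from the last such request to $t-\eta/\delta$. Unconditionally, the $U_w$ are independent and uniform on $[0,\tau_w)$.

Speeding up divides all ages by $R\ge1$. By Lemma 1(a,b), the expected penalty is at most
$$\mathbb E\,G\Big(b+\frac{U+\eta\tau}R\Big)+\mathbb E\big[\mathbb 1\{V\ge\eta\}\,G(b+2(1+V)x)\big]\le(1+2\eta+4\eta)\,G(b+x).$$
Averaging over $t$ proves the claim.

**Step 2: for some guess, every balanced $\rho$ admits a good cycle.** Apply Lemma 2 with a large $T\ge n/\gamma$ divisible by every $L_i$. Call the result the reference schedule, and set
$$\nu_w=\frac{1+\text{number of crawls of }w\text{ in }[0,T)}T.$$
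The idle slots ensure that $\sum_w\nu_w\le1$. So for some $i<1/\gamma$, the set $M=\{w:\delta_{i+1}<\nu_w\le\delta_i\}$ has total frequency at most $\gamma$. Let $B=\{w:\nu_w>\delta_i\}$, and let $S$ contain the other sources.

Let $\sigma$ be the fraction of slots in which the reference crawls $S$. Choose the multiple $r$ of $\gamma$ in $[\sigma+2\gamma,\sigma+3\gamma)$. This is a valid guess. Since $\sum_S\nu_w\le\sigma+\gamma$, the vector $(\max\{\nu_w,\rho_{\min}\})_{w\in M\cup S}$ belongs to $\mathcal P$.

Let $\rho$ be balanced. Write the reference ages as $a=a^B+a'$, where $a^B$ is supported on $B$ and $a'$ on $M\cup S$. Lemma 1(a) and (1) give
$$\begin{aligned}G(a^B+x)-G(a)&\le G(a^B+x)-G\big(a^B+(a'\wedge x)\big)\\&\le G(x)-G(a'\wedge x)\\&\le\sum_{w\in M\cup S}\varphi_w(x)(1-a_w/x_w)^+.\end{aligned}$$
Each gap between crawls contributes at most $x_w/2$ to the integral of $(1-a_w/x_w)^+$. The time average of this quantity is thus at most $\nu_w/(4R\rho_w)$. By (3),
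$$\bar c:=\frac1T\int_0^TG(a^B(t)+x)\,dt\le(1+\eta)\mathrm{OPT}+\frac{G(x)+\eta\,\mathrm{OPT}}{4R}.$$

Now relabel the reference. Its crawls of $S$ become $\mathsf S$, and its crawls of $M$ become idle. Use the free multiples of $m$ as follows:

- Times congruent to $m$ modulo $3m$ receive $\mathsf M$.
- Times congruent to $2m$ receive $\mathsf S$.
- Times congruent to $0$ crawl each source of $B$ at a fixed position modulo $K_i$. There are $1/\delta_i\ge|B|$ such positions.

The ages on $B$ can only fall, and $\mathsf S$ now has density $\sigma+5\gamma$.

Cut this schedule into blocks of length $\ell_i$. Sort them by their density of $\mathsf S$, and split the sorted list into $1/\gamma$ equal groups. From each group choose the block with the least integral of $G(\text{ages on }B+x)$. Concatenate the chosen blocks and repeat them periodically.

Each chosen block, except the first, has at least the mean density of the preceding group. The resulting density is therefore at least $\sigma+4\gamma\ge r+\gamma$. Since $\ell_i$ is a multiple of $K_i$, the three kinds of added labels keep their positions. We have obtained a cycle.

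In this cycle, ages on $B$ never exceed $K_i$. After the first $K_i$ time units of each block, they equal their values before the cutting. Hence, by Lemma 1(a,c),
$$c\le\bar c+\frac{K_i}{\ell_i}\,G(K_i\mathbf 1)\le\bar c+\eta\,\mathrm{OPT}.$$
Since $G(x)\le c$, rearranging gives
$$c\le(1+3\eta)\,\frac{4R}{4R-1}\,\mathrm{OPT}.$$

**Step 3: computation.** There are polynomially many guesses and constantly many cycles per guess. Call a quantity *tame* if its absolute value is at most $\Lambda\cdot\mathrm{poly}(n,D)$. By Lemma 1(c), such a quantity is at most $\mathrm{OPT}\cdot\mathrm{poly}(n,D)$.

For polynomially bounded $a$, equation (2) shows that $\varphi_w(a)$ is the mean of the tame variable
$$a_w\Delta_w\big(f(Z_{ua}+e_w)-f(Z_{ua})\big),\qquad u\text{ uniform on }[0,1].$$
Shares, values $G(a)=\sum_w\varphi_w(a)$, and scores can therefore be estimated within $\Lambda/\mathrm{poly}$ by polynomially many samples, with exponentially small failure probability.

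Let $h(\rho)=\Psi(x)$. Since $\partial_wh=-\varphi_w/\rho_w$, condition (3) says that the gap
$$\max_{\nu\in\mathcal P}\langle\nabla h(\rho),\rho-\nu\rangle$$
is at most $\eta\,\mathrm{OPT}$. On $\mathcal P$, the function $h$ and its first two derivatives are tame, because $\rho_w\ge\rho_{\min}$ and $|\partial_v\partial_wG|\le\Delta_v\Delta_wf(e_w)$.

Put $g=\eta\Lambda/(2n(1+D))\le\eta\,\mathrm{OPT}$. Estimate the gradient accurately enough to know the inner product within $g/4$ for all $\nu\in\mathcal P$. If the estimated gap is at most $g/2$, then $\rho$ is balanced. Otherwise the maximizing $\nu$ has true inner product at least $g/4$. By Taylor's theorem, a Frank–Wolfe step of inverse-polynomial length toward $\nu$ then lowers $h$ by $\Lambda/\mathrm{poly}$. As $h$ is nonnegative and tame, polynomially many steps suffice, and we cap their number accordingly.

Output the candidate with the least estimated score. If sampling fails, its cost is still tame by Step 1, so failures contribute negligibly to the expectation. Steps 1 and 2 give ratio $4R/(4R-1)+O(\eta)$. ∎

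### Proof of Proposition 4

Both lower bounds use the following construction. Let $C$ contain each source independently with probability $p$. For positive integers $\alpha,\beta$ and $A=\operatorname{supp}z$, put
$$f_0(z)=\min\{\alpha,|A|\},\qquad f_C(z)=\min\big\{\alpha,\ |A\setminus C|+\min\{\beta,|A\cap C|\}\big\}.$$
These are laminar matroid rank functions of $A$, hence submodular penalties. Write $J(f)$ for the tracker's cost when the penalty is $f$.

**Lemma 4.** *Let $\xi=\mathbb P(\mathrm{Bin}(\alpha,p)>\beta)$. A tracker making at most $Q$ oracle calls satisfies*
$$\mathbb E_CJ(f_C)\ge J(f_0)-(Q+1)\alpha\xi.$$

*Proof.* Fix $A$ and a subset $A'\subseteq A$ of size $\min\{\alpha,|A|\}$. If $|A'\cap C|\le\beta$, the two penalties agree on $A$. So they differ with probability at most $\xi$.

Couple the runs on $f_0$ and $f_C$ by using the same changes and coins. In the $f_0$ run, all queries and the state at time $t$ are independent of $C$. Except with probability $(Q+1)\xi$, the two runs therefore coincide and pay the same penalty at time $t$. Average over $t$ and apply the reverse Fatou lemma, using $f_C\le\alpha$. ∎

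In particular, if $(Q+1)\xi=o(1)$, every family of sets of probability $1-o(1)$ contains a $C$ with $J(f_C)\ge J(f_0)-o(\alpha)$.

Fix a small $\theta>0$ and take
$$\Delta_w=\frac\theta n,\qquad p=1-\frac1{2R},\qquad \alpha=\Big\lfloor\frac{\theta n}{2R}\Big\rfloor,\qquad\beta=\lceil(p+\theta)\alpha\rceil.$$
Hoeffding's inequality gives $\xi\le e^{-2\theta^2\alpha}$. So $(Q+1)\xi=o(1)$ when $\kappa$ is small enough.

At any time $t\ge n/R$, the $j$th smallest age is at least $(j-1)/R$, because crawls occur at distinct times. Given the history, the number of stale sources has variance at most $n$ and mean at least
$$\sum_{j=0}^{n-1}\big(1-e^{-\theta j/(nR)}\big)\ge(1-\theta)\,\frac{\theta(n-1)}{2R}.$$
Hence $J(f_0)\ge(1-\theta-o(1))\alpha$.

With probability $1-o(1)$, the number of sources outside $C$ is $k=(1+o(1))n/(2R)$. Crawling only these, in round-robin order at bandwidth $1$, gives each of them mean age $k/2$. So under $f_C$,
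$$\mathrm{OPT}\le\beta+\frac\theta n\cdot\frac{k^2}2=\Big(1-\frac1{4R}+\theta+o(1)\Big)\alpha.$$
Apply Lemma 4 and choose $\theta$ small in terms of $\epsilon$. ∎

### Proof of Proposition 5

Use the same penalties with
$$p=8\max\{\epsilon,n^{-1/3}\}\le\tfrac12,\qquad\Delta_w=\Delta=\frac{1+p/2}n,\qquad\alpha=\lfloor pn/8\rfloor,\qquad\beta=\lceil2p\alpha\rceil.$$
For large $n$ we have $\alpha\ge63/p^2$ and $p\alpha\ge7n^{1/3}$. A Chernoff bound gives $\xi\le e^{-p\alpha/3}$, so $(Q+1)\xi=o(1)$.

**The optimum.** With probability $1-o(1)$, we have $|C|\ge3pn/4$. The sources outside $C$ then have total change rate at most $1-p/4$. Queue their notifications and serve one per unit of time.

By Kingman's bound, the expected queue length is at most $2/p$ just after a crawl, and at most $2/p+1$ at any time. Every stale source outside $C$ has a notification in the queue. Thus
$$\mathrm{OPT}\le\beta+2/p+1\le2p\alpha+3/p\le3p\alpha.$$

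**The tracker.** Its bandwidth is $R\le1+p/8$. Let $X_j$ count the stale sources just after time $j/R$, and put $Y_j=(\alpha-X_j)^+$.

At that time select $n-\alpha$ sources, all of them fresh if $X_j\le\alpha$. Let $E_j$ count the selected sources that change before the next crawl time. The $E_j$ are i.i.d. with law $\mathrm{Bin}(n-\alpha,1-e^{-\Delta/R})$. Their variance is at most $2$, and for large $n$ their mean is at least
$$\frac{(1-p/8)(1+p/2)}{1+p/8}\Big(1-\frac1n\Big)\ge1+\frac p8.$$

A crawl refreshes at most one source, so $Y_{j+1}\le(Y_j+1-E_j)^+$. This also holds when $X_j>\alpha$, since then $Y_{j+1}=0$. Kingman's bound gives $\limsup_j\mathbb EY_j\le8/p\le0.1\alpha$. Staleness cannot decrease between crawls, so $J(f_0)\ge0.9\alpha$.

By Lemma 4, some $C$ has $J(f_C)/\mathrm{OPT}\ge(0.9-o(1))/(3p)\ge1/(4p)$. ∎

### Proof of Proposition 6

Put $\eta=\epsilon/6$ and $K=\lceil nD/\eta\rceil$. Define a state $z_w$ and a rate $s_w$ by
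$$(z_w(t),s_w)=\begin{cases}(N_w(t),\ \Delta_w),&w\in W^o,\\(\lfloor a_w(t)\rfloor,\ 1),&w\in W^-.\end{cases}$$
Let $\Gamma(z)$ be the expected penalty when the counts equal $z_w$ on $W^o$ and are independent Poisson variables of mean $\Delta_wz_w$ on $W^-$. This is a submodular penalty. Under any policy, the conditional expected penalty at time $t$ is at least $\Gamma(z(t))$.

**Relaxation.** For $A\subseteq W\times\{1,\dots,K\}$, let $F(A)$ be $\Gamma$ evaluated at the numbers of elements of $A$ belonging to each source. The set function $F$ is monotone and submodular. Its Lovász extension
$$\hat F(y)=\int_0^1F(\{e:y_e>u\})\,du$$
is therefore monotone and convex, and agrees with $F$ on indicator vectors. A subgradient is given by the marginal values of $F$ when elements are added in decreasing order of $y$ (Lovász, 1983).

Take any policy of bandwidth $1$. Let $\nu$ be a subsequential limit of its expected crawl frequencies, so that $\sum_w\nu_w\le1$. Each crawl of $w$ is followed by at most $k/s_w$ expected time with $z_w<k$ before the next crawl of $w$. So along this subsequence, the expected fraction of time with $z_w\ge k$ is asymptotically at least
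$$y_{w,k}(\nu)=(1-k\nu_w/s_w)^+.$$
Applying Jensen's inequality to the indicator of $\{(w,k):k\le z_w(t)\}$ yields
$$\min_{\nu\ge0,\ \sum_w\nu_w\le1}\hat F(y(\nu))\le\mathrm{OPT}.\tag{4}$$

This objective is convex in $\nu$. Each marginal value of $F$ has an unbiased estimate in $[0,D\Lambda]$, obtained directly on $W^o$ and as in (2) on $W^-$. We can thus sample unbiased subgradients of norm at most $L=\Lambda\cdot\mathrm{poly}(n,D,1/\epsilon)$.

On a domain of constant diameter, $j$ steps of projected stochastic subgradient descent have expected error $O(L/\sqrt j)$ (Nemirovski et al., 2009). By Lemma 1(c), polynomially many steps give a feasible $\nu$ with $\mathbb E\hat F(y(\nu))\le2\,\mathrm{OPT}$.

**Rounding.** Let $k_w$ count the indices $j\le K$ with $y_{w,j}(\nu)>\eta$, and write $k=(k_w)$. Then $\Gamma(k)\le\hat F(y(\nu))/\eta$, so
$$\mathbb E\,\Gamma(k)\le12\,\mathrm{OPT}/\epsilon.$$

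Source $w$ issues requests at rate $s_w/(k_w+1)$. This is at most $\nu_w/(1-\eta)$ if $k_w<K$, and at most $\eta/n$ otherwise. The merged requests therefore form a Poisson process of rate at most $1/(1-\eta)+\eta\le1+\epsilon/2$.

**Cost.** At bandwidth $1+\epsilon$, the load per slot is at most $1-\epsilon/4$. By Kingman's bound, the expected queue length at any fixed time is at most $2/\epsilon+1$. A request added at that time waits at most $2/\epsilon+2\le4/\epsilon$ in expectation.

Consider a change of $w$ at time $t_0$. By the Palm property of Poisson processes, all other changes and requests keep their usual law. The first request of $w$ at or after $t_0$ occurs at some time $t_1$. The mean of $t_1-t_0$ is $k_w+1$ on $W^-$ and $k_w/\Delta_w$ on $W^o$.

Given $t_1$, the earlier requests are distributed as the usual stream with the requests of $w$ in $(t_0,t_1)$ deleted. Deletion only shortens the queue. So the change stays uncrawled for expected time at most
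$$x_w:=k_w/s_w+5/\epsilon.$$

It follows that the time average of $\mathbb EN_w(t)$ is at most $\Delta_wx_w$. Lemma 1(d), followed by parts (a) and (c), gives
$$J^\pi\le G(x)+\sum_wx_w\partial_wG(x)\le2G(x)\le2G\big((k_w/s_w)_w\big)+20\,\mathrm{OPT}/\epsilon.$$
Finally, $G((k_w/s_w)_w)\le\Gamma(k)$ by Jensen's inequality in each coordinate of $W^o$, since $f$ is concave in each count. Hence $\mathbb EJ^\pi\le44\,\mathrm{OPT}/\epsilon$. ∎

### Proof of Proposition 7

Fix a comparison schedule and put $k=2/\epsilon$. Let $A$ and $O$ be the changes left uncrawled by the tracker and by that schedule. Order simultaneous changes in a fixed way. As a function of sets of changes, $f$ is monotone and submodular.

For $e\in A$, let $r(e)$ be the penalty of the prefix of $A$ ending at $e$, and let $r^-(e)$ be that of the prefix just before $e$. Define
$$\Phi=\sum_{w\in W}\max\{r(e):\ e\in A\setminus O\text{ is a change of }w\},$$
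where an empty maximum is zero.

New changes join both sets and come last in the order, so they leave $\Phi$ unchanged. A crawl by the comparison schedule affects one term and raises it by at most $f(A)$.

Consider a crawl by the tracker, with $f(A)>0$. The selected change $e$ satisfies
$$\mathbb E\,r(e)\ge\mathbb E[U^{1/k}]\,f(A)=\frac k{k+1}f(A).$$
By convexity of $u^k$, and then by submodularity,
$$\mathbb P(e\in O)=\sum_{e'\in A\cap O}\frac{r(e')^k-r^-(e')^k}{f(A)^k}\le\frac k{f(A)}\sum_{e'\in A\cap O}\big(r(e')-r^-(e')\big)\le\frac{k\,f(A\cap O)}{f(A)}.$$
The crawl increases no term of $\Phi$. If $e\notin O$, it erases a term of size at least $r(e)$. Since $r(e)\le f(A)$, the expected decrease is at least
$$\frac k{k+1}f(A)-k\,f(O).$$
This bound also holds when $f(A)=0$.

Now let $A$ and $O$ be the sets on which the round's costs are paid. Process the tracker's crawls before the comparison crawl, and let $A'\subseteq A$ remain after the first of them. Conditionally on the past, the round's expected change in $\Phi$ is at most
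$$-\frac k{k+1}f(A)+\Big(1-\frac{\epsilon k}{k+1}\Big)\mathbb Ef(A')+(1+\epsilon)k\,f(O)\ \le\ -\frac{f(A)}{k+1}+(1+\epsilon)k\,f(O).$$
Here we used $f(A')\le f(A)$ and $\epsilon k=2$.

Sum over the rounds. As $\Phi$ starts at zero and stays nonnegative, the competitive ratio is at most
$$(1+\epsilon)k(k+1)=\frac{2(1+\epsilon)(2+\epsilon)}{\epsilon^2}\le\frac{12}{\epsilon^2}.\qquad∎$$
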